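# Lifetime of the LMS Algorithm with Delayed Block Coefficient Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pipelining with $D$ delays and processing in blocks of $L$ samples speed up a least-mean-square (LMS) adaptive filter by $S=(D+1)L$. We determine how long the resulting delayed block LMS (DBLMS) filter runs before its error bursts. The input is a true tapped delay line, and the independence assumption is not used. For $N$ taps, white Gaussian input of power $\sigma^2$, step size $c/(N\sigma^2)$ with $0<c<2$, and any $S=o(N/\log N)$, the first burst occurs after $\exp\{(1+o(1))N\Lambda\}$ samples. The exponent $\Lambda$ is found exactly and is of order $1/S$. Speed-up therefore divides the logarithm of the lifetime by a factor of order $S$, a loss that independence theory misses. The result gives the sharp step-size bound for a run of prescribed length. It also proves that, at constant speed-up, merging blocks and removing delays lengthens the lifetime. The order $N/S$ of the log-lifetime persists for binary input.

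**Index Terms**—Bursts, DBLMS, large deviations, least-mean-square (LMS), stability, step size.

## I. Introduction

Adaptive filters in high-rate equalizers and echo cancellers run without interruption for very many samples. Their sample rate is limited by the coefficient update loop. Delayed LMS (DLMS) [2] pipelines this loop, and block LMS (BLMS) [3] closes it once per block. Khan and Gustafsson [1] combined the two into DBLMS. They asked how the speed-up restricts the step size, and how it should be divided between $D$ and $L$.

Step-size bounds are known for DLMS [2], [4], [5] and BLMS [3], [6]. For DBLMS with white Gaussian input, the first-order mean-square analysis in [1] gives
$$\hat\mu_{\rm crit}=\frac{2}{(N+2S)\sigma^2}.\tag{1}$$
This suggests that a speed-up $S\ll N$ is almost free, and that its division does not affect stability. Recent work treats tap-dependent delays [7] and masked blocks [8]. These mean-square analyses use the independence assumption, although consecutive regressors share $N-1$ samples.

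For ordinary LMS, the shift structure has been handled by exact moment equations for short filters [9], [10] and by a wave theory for long ones [11]. Moments, however, can misrepresent individual runs [12]. Energy arguments do control individual runs, under sufficient conditions on the input [13], and Rupp [14] has stressed that mean-square stable filters can diverge. Classical escape-time theory [15] keeps the dimension fixed as the step size vanishes. To our knowledge, the time to the first burst of a long filter has not been determined for any of these algorithms.

In this paper, we find this time to first order in the exponent. The key step is that the input can destabilize the filter at the same probabilistic cost at which it violates the energy condition. The contributions are:

- The lifetime law (15), with the exact exponent (10).
- The step-size bound for a given run length, (21) and (22).
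- A strict ordering of delays and block sizes at constant speed-up, (23).
- The failure of independence theory, (24), and the persistence of the effect for binary input, (25).

Section II defines the algorithm and its lifetime. Section III develops the error equation and the exponent. Section IV proves the lifetime law, with the longer derivations placed in the appendices. Section V gives the consequences, and Section VI concludes.

## II. The DBLMS Algorithm

### A. Coefficient Update Equation

Let $\mathbf x_n=[x_n,\dots,x_{n-N+1}]^T$, and let $b(n)=\lceil n/L\rceil$ be the block containing sample $n$. For a plant $\mathbf w^o$ and noise $z_n$, the algorithm is
$$e_n=\mathbf x_n^T(\mathbf w^o-\mathbf w_{b(n)})+z_n,\qquad
\mathbf w_{j+1}=\mathbf w_j+\hat\mu\sum_{n\ge1:\ b(n)=j-D}e_n\mathbf x_n .\tag{2}$$
DLMS is the case $L=1$, BLMS is $D=0$, and LMS is both. Table I lists the main symbols.

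**Table I. Symbols used in the analysis**

| Quantity | Symbol |
|---|---|
| Speed-up | $S=(D+1)L$ |
| Two-sided update latency | $W=(2D+1)L=2S-L$ |
| Taps per unit speed-up | $K=N/S$ |
| Effective step size | $\hat\mu=c/(N\sigma^2)$ |
| Step-size margin | $y=2/c$ |
| Lifetime at level $h$ | $T_h$ |

### B. Signal Model and Lifetime

The lifetime is
$$T_h=\min\{n\ge1:|e_n|>h\}.\tag{3}$$
We let $N\to\infty$ under the following assumptions.

1. The sequences $x_n\sim\mathcal N(0,\sigma^2)$ and $z_n\sim\mathcal N(0,\sigma_z^2)$ are i.i.d. and mutually independent, with fixed positive variances. The initial error $\mathbf v=\mathbf w^o-\mathbf w_1$ is deterministic and has bounded norm.
2. The constant $c\in(0,2)$ is fixed. The integers $D,L$ may depend on $N$ in any way such that $K/\log N\to\infty$.
3. The level satisfies $h/\sqrt N\to\infty$ and $\log h=o(K)$. An example is $h=N$.

By scaling, we take $\sigma=1$ in the proofs. Constants $C$, and those implied by $O(\cdot)$, may depend on the fixed parameters but never on $N,D,L$. We write $\hat g(\omega)=\sum_\tau g(\tau)e^{-i\omega\tau}$, $\langle\cdot\rangle$ for the average over $[-\pi,\pi]$, and $\delta_\tau$ for the unit impulse. "With high probability" means with probability tending to one.

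## III. Error Equation and Lifetime Exponent

### A. Error Equation in Matrix Form

Define the masks
$$M(n,m)=\mathbf 1\{|b(n)-b(m)|\le D\},\qquad \Pi(n,m)=\mathbf 1\{b(n)-b(m)>D\}.\tag{4}$$
Thus $M$ marks pairs of samples neither of which sees the other's update. It vanishes for $|n-m|\ge S$.

For a run of $T$ samples, let $X$ have rows $\mathbf x_n^T$, and put $G=XX^T$. Summing the updates in (2) gives
$$A\mathbf e=X\mathbf v+\mathbf z,\qquad A=I+\hat\mu\,\Pi\circ G,\tag{5}$$
where $\circ$ is the entrywise product. For a sequence $r$, we also write $\Pi\circ r$ for the matrix with entries $\Pi(n,m)r(n-m)$.

### B. Energy Condition

Every entry of $M+\Pi+\Pi^T$ is one, so
$$A+A^T=2I-\hat\mu\,M\circ G+\hat\mu XX^T.\tag{6}$$
Suppose that $\|M\circ G\|\le Ny'$ with $y'<y$, and put $\delta=1-y'/y$. Then $\mathbf e^TA\mathbf e\ge\delta\|\mathbf e\|^2+\frac{\hat\mu}2\|X^T\mathbf e\|^2$ for every $\mathbf e$. Since $\mathbf e^TX\mathbf v\le\frac{\hat\mu}2\|X^T\mathbf e\|^2+\|\mathbf v\|^2/(2\hat\mu)$, we obtain
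$$\|A^{-1}\|\le\frac1\delta,\qquad \|A^{-1}X\mathbf v\|^2\le\frac{\|\mathbf v\|^2}{2\hat\mu\delta}.\tag{7}$$
This is the energy argument of [13], applied to (2).

### C. Development of the Exponent

For an $L$-periodic sequence $u\ge0$ with $\sum_{n=1}^Lu_n^2=1$, define the lag window
$$g_u(\tau)=\sum_{n=1}^LM(n,n+\tau)u_nu_{n+\tau}.\tag{8}$$
It is even, supported on $|\tau|<S$, and satisfies $0\le g_u\le g_u(0)=1$. Also $\hat g_u(0)=(2D+1)(\sum_{n=1}^Lu_n)^2\le W$, with equality for constant $u$. For $y>1$, set
$$J_g(y)=\frac12\max_{0\le\lambda<1/\hat g(0)}\big\{\lambda y+\langle\log(1-\lambda\hat g)\rangle\big\},\tag{9}$$
$$\Lambda(y)=\Lambda_{D,L}(y)=\inf_uJ_{g_u}(y).\tag{10}$$
Expression (9) has the form of the usual rate function for a Gaussian quadratic form [16]. We need three properties.

*1) Associated spectrum.* The function $\langle\hat g/(1-\lambda\hat g)\rangle$ increases from $1$ to $\infty$ on the allowed range of $\lambda$. At the maximizer in (9), the spectrum $f=1/(1-\lambda\hat g)$ therefore satisfies
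$$\langle\hat gf\rangle=y,\qquad \mathcal H(f):=\tfrac12\langle f-1-\log f\rangle=J_g(y).\tag{11}$$

*2) Monotonicity and size.* We have
$$-\langle\log(1-\lambda\hat g)\rangle=\sum_{j\ge1}\frac{\lambda^j}{j}\,g^{*j}(0),\qquad 0\le g^{*j}(0)\le\hat g(0)^{j-1},\tag{12}$$
where $g^{*j}$ is a convolution power. Hence $J_g$ decreases when $g$ increases pointwise, and $y-1-\log y\le2\hat g(0)J_g(y)\le y-1$. It follows that
$$\frac{y-1-\log y}{2W}\le\Lambda(y)\le\frac{y-1}{2W}.\tag{13}$$
For $y$ in a compact subset of $(1,\infty)$, the infimum in (10) can thus be restricted to $\hat g_u(0)\ge S/C$. As $J_g$ has slope at most $1/(2\hat g(0))$, the function $S\Lambda$ is locally Lipschitz, uniformly in $D,L$.

*3) Folding.* Let $q\ge0$ be finitely supported, or periodic with period a multiple of $L$. Take sums over $\mathbb Z$ or over one period, respectively. Suppose $\sum q_n^2=1$, and define $g_q$ as in (8). The Cauchy–Schwarz inequality gives
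$$g_q\le g_u,\qquad\text{where }u_n^2=\sum\nolimits_jq_{n+jL}^2.\tag{14}$$

## IV. Lifetime of the DBLMS Algorithm

**Theorem 1.** *Under assumptions 1–3,*
$$\frac{\log T_h}{N\Lambda_{D,L}(2/c)}\longrightarrow1\quad\text{in probability}.\tag{15}$$

By (13), the denominator is of order $K$. It therefore suffices to locate $\log T_h$ within an arbitrarily small multiple of $K$. Fix a small $\varepsilon>0$.

### A. A Moment Estimate

Let $x$ be any zero-mean stationary Gaussian sequence whose autocorrelation satisfies $\sum|r(\tau)|\le C$. For $n,m$ in an interval of length $\ell$, let
$$E(n,m)=\sum_ta(n,m,t)\,[x_{n-t}x_{m-t}-r(n-m)].$$
Here $t$ runs over $P$ consecutive integers. The deterministic coefficients satisfy $|a|\le1$ and vanish unless $n-m$ lies in a given interval of $V\le P$ integers. For every integer $k\ge1$, Appendix A shows that
$$\big(\mathbb E\operatorname{tr}(EE^T)^k\big)^{1/2k}\le C\ell^{1/2k}\big(\sqrt{kPV}+kV\big).\tag{16}$$

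### B. Analysis Before the Burst

For white input and every fixed $y>1$, Appendix B proves, uniformly in $T$, that
$$\Pr\{\|M\circ G\|\ge Ny\}\le T\exp\{-N\Lambda(y)+o(K)\}.\tag{17}$$

Take $T=\lfloor\exp\{N\Lambda(y)-2\varepsilon K\}\rfloor$. Choose a fixed $y'<y$ with $N\Lambda(y')\ge N\Lambda(y)-\varepsilon K$. By (17) at $y'$, the bounds (7) hold with high probability.

Given such an input, each $e_n$ with $n\le T$ is Gaussian, with mean $O(\sqrt N)$ and variance $O(1)$. The conditional probability of $T_h\le T$ is then at most $2Te^{-h^2/C}$. This tends to zero because $\log T=O(N)$, which proves the lower bound in (15).

### C. Analysis of the Burst

Violating the energy condition need not cause a burst. However, the cheapest violating spectrum can be made unstable by changing it on a few very narrow bands.

Precisely, Appendix C gives $\gamma>0$, independent of $D,L$, and an even positive spectrum $f=\hat r$ such that
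$$\mathcal H(f)\le\Lambda(y)+\frac\varepsilon S,\qquad |r(\tau)-\delta_\tau|\le\frac CS,\qquad\sum_\tau|r(\tau)|\le C,\tag{18}$$
and such that, on $\mathbb Z$,
$$(I+c\,\Pi\circ r)\,\mathbf q=0,\qquad q_n=e^{pn}u_n,\qquad\operatorname{Re}p\ge\gamma/S,\tag{19}$$
for some nonzero complex $L$-periodic $u$.

This instability survives small perturbations. Appendix D shows that (19), together with $|r(\tau)|\le C/S$ for $\tau\ne0$, provides $\rho\in[e^{-\gamma/2},e^{-\gamma/4}]$ with the following property. On a run of $k_0S$ samples, put $\Omega=\operatorname{diag}(\rho^{\lceil n/S\rceil})$ and $E=\Omega(A-I-c\,\Pi\circ r)\Omega^{-1}$. Then
$$\|E\|\le1/C\quad\Longrightarrow\quad\|A^{-1}\|\ge\frac{e^{\gamma k_0/4}}{C\sqrt{k_0}}.\tag{20}$$

Take $k_0=\lfloor\varepsilon K\rfloor$, and call such a run a *trial*. It depends on $N'\le(1+\varepsilon)N$ input samples. Let $\mathcal E$ be the event on the left of (20), and let $\mathbb Q$ be the Gaussian input law with spectrum $f$.

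Split $E$ into the lag ranges $[jS,(j+1)S)$, on which the weights are at most $\rho^j$. Applying (16) with $P=N$, $V=S$ and $k=\lceil\log N\rceil$ gives
$$\mathbb E_{\mathbb Q}\|E\|\le C\sum_{j\ge0}\rho^j\sqrt{\frac{\log N}K}\longrightarrow0.$$
Thus $\mathbb Q(\mathcal E)\to1$.

Under $\mathbb Q$, the covariance of the $N'$ samples has eigenvalues $t_j=\langle f|\hat v_j|^2\rangle$, where the orthonormal eigenvectors satisfy $\sum_j|\hat v_j|^2=N'$. By Jensen's inequality, the relative entropy with respect to white input is
$$\tfrac12\sum_j(t_j-1-\log t_j)\le N'\mathcal H(f).$$
Applying the data-processing inequality to the indicator of $\mathcal E$, and using (13) and (18), we obtain for large $N$
$$\Pr(\mathcal E)\ge\exp\Big\{-\frac{N'\mathcal H(f)+\log2}{\mathbb Q(\mathcal E)}\Big\}\ge\exp\{-N\Lambda(y)-(y+2)\varepsilon K\}.$$

Now take $T=\lceil\exp\{N\Lambda(y)+(y+3)\varepsilon K\}\rceil$. This run contains at least $\lfloor T/3N\rfloor$ trials that are aligned to multiples of $S$ and use disjoint inputs. Since $\log N=o(K)$, one of them satisfies $\mathcal E$ with high probability.

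The matrix $A$ is lower triangular, so the inverse of its diagonal block for that trial is a submatrix of $A^{-1}$. By (20), some row $n$ of $A^{-1}$ has norm at least $e^{\gamma\varepsilon K/5}$. Given the input, $e_n$ is Gaussian with standard deviation at least $\sigma_ze^{\gamma\varepsilon K/5}$. As $\log h=o(K)$, we have $|e_n|>h$ with high probability. This proves Theorem 1. ∎

## V. Results and Discussion

### A. Step-Size Bound

Suppose the filter must run for $T$ samples, with $(W/N)\log T\to\vartheta\in(0,\infty)$. By Theorem 1, the transition from surviving to bursting occurs asymptotically at the step size $\hat\mu_T$ defined by
$$N\Lambda_{D,L}\Big(\frac2{\hat\mu_TN\sigma^2}\Big)=\log T.\tag{21}$$
For $a>0$, the value $y=1+2\sqrt a+2a$ satisfies $y-1-\log y\ge2a$. Taking $a=(W/N)\log T$ in (13) gives
$$\frac{2}{\big(N+2\sqrt{NW\log T}+2W\log T\big)\sigma^2}\le\hat\mu_T\le\frac2{(N+2W\log T)\sigma^2}.\tag{22}$$
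Compared with the mean-square estimate (1), the role of $S$ is taken by $(2D+1)L\log T$. At fixed $c$, the largest usable speed-up is of order $N/\log T$.

### B. Delay Versus Block Size

**Theorem 2.** *Let $(D+1)L=(D'+1)L'=S$, where $L'$ is a proper divisor of $L$. For every $c\in(0,2)$,*
$$\Lambda_{D,L}(2/c)\ge\Lambda_{D',L'}(2/c)+\frac{(1-c/2)^2}{128(D+1)^2S}.\tag{23}$$
*In particular, at each speed-up, BLMS has the largest exponent and DLMS the smallest.*

*Proof.* Any $D+1$ consecutive blocks of size $L$ form $D'+1$ blocks of size $L'$, so $M\le M'$. Fold an $L$-periodic $u$ to period $L'$. By (14), the two windows satisfy $g\le g'$.

The formula for $\hat g_u(0)$ and Cauchy–Schwarz give $\hat g(0)\le(W/W')\hat g'(0)$. Moreover, $1-W/W'=(L-L')/W'\ge1/(4(D+1))$. Hence
$$\sum_\tau(g'^2-g^2)\ge\sum_\tau(g'-g)^2\ge\frac{(\hat g'(0)-\hat g(0))^2}{2S}\ge\frac{\hat g'(0)^2}{32(D+1)^2S}.$$
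Let $\lambda$ be the maximizer for $g'$. By (11) and (12), $y\le1/(1-\lambda\hat g'(0))$, that is, $\lambda\hat g'(0)\ge1-c/2$. Use this $\lambda$ in $J_g$, and compare the two series (12) term by term. The second terms give $J_g-J_{g'}\ge\frac{\lambda^2}4\sum(g'^2-g^2)$. Taking the infimum over $u$ proves (23). ∎

For bounded $D$, the corresponding lifetimes differ by a factor exponential in $K$.

Table II evaluates (10) for the smallest designs. For $(D,L)=(0,2)$, the window has $g_u(\pm1)=u_1u_2\le1/2$, so constant $u$ is optimal. At $c=1$, a single pipeline delay leaves about 36% of the log-lifetime of LMS.

**Table II. Exact exponents, with $y=2/c$**

| $(D,L)$ | $\Lambda$ | Value at $c=1$ |
|---|---|---|
| $(0,1)$ | $\frac12(y-1-\log y)$ | 0.153 |
| $(0,2)$ | $\frac{1-t}{2t}+\log\frac{1+t}2$, where $t>0$ and $t(1+t)=c$ | 0.097 |
| $(1,1)$ | $\frac12\max_{0\le\lambda<1/3}\big\{\lambda y+\log\frac{1-\lambda+\sqrt{1-2\lambda-3\lambda^2}}2\big\}$ | 0.055 |

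### C. Comparison with Independence Theory

Suppose instead that the regressors are independent $\mathcal N(0,I)$ vectors. For every $\varepsilon>0$, Appendix B gives, with high probability,
$$\log T_h\ge N\big(\tfrac12(y-1-\log y)-\varepsilon\big),\tag{24}$$
whatever $D$ and $L$ are. This model retains the full LMS exponent. By (13) and (15), it overestimates the log-lifetime by a factor at least of order $S$.

### D. Bounded Inputs

The destabilizing input in (18) has power $1+O(1/S)$, so the mechanism does not rely on large amplitudes. For binary input, ordinary LMS has $M\circ G=NI$ and satisfies (7) forever. With speed-up, Appendix E proves the following.

**Theorem 3.** *Replace the Gaussian input by i.i.d. equiprobable values $\pm\sigma$, and let $S\ge144/c$. With high probability,*
$$\frac{N}{CS}\le\log T_h\le\frac{CN}S.\tag{25}$$

## VI. Conclusion

The time to the first error burst of a long DBLMS filter has been determined to first order in the exponent, without the independence assumption. Its logarithm is of order $N/S$. The usable step size therefore depends on the run length, and block processing gives a longer lifetime than pipelining at the same speed-up.

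The results concern individual runs with white input and are asymptotic in $N$. They do not determine the subexponential prefactor, which can matter for short filters, and they do not cover speed-ups comparable to $N$.

## References

[1] M. T. Khan and O. Gustafsson, "Stochastic analysis of LMS algorithm with delayed block coefficient adaptation," arXiv:2306.00147, 2023.

[2] G. Long, F. Ling, and J. G. Proakis, "The LMS algorithm with delayed coefficient adaptation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989; corrections, *IEEE Trans. Signal Process.*, vol. 40, 1992.

[3] G. Clark, S. Mitra, and S. Parker, "Block implementation of adaptive digital filters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 29, 1981.

[4] P. Kabal, "The stability of adaptive minimum mean square error equalizers using delayed adjustment," *IEEE Trans. Commun.*, vol. 31, 1983.

[5] M. Rupp and R. Frenzel, "Analysis of LMS and NLMS algorithms with delayed coefficient update under the presence of spherically invariant processes," *IEEE Trans. Signal Process.*, vol. 42, 1994.

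[6] A. Feuer, "Performance analysis of the block least mean square algorithm," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[7] M. T. Khan, "DELTA: Dual-delay early-and-late tap allocation for pipelined LMS adaptive filters," arXiv:2612.00490, 2026.

[8] M. T. Khan, "ARIA: Anti-diagonal reduced-cost index-masked adaptive BLMS algorithm," arXiv:2611.06474, 2026.

[9] S. Florian and A. Feuer, "Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case)," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[10] S. C. Douglas and W. Pan, "Exact expectation analysis of the LMS adaptive filter," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[11] H. J. Butterweck, "A wave theory of long adaptive filters," *IEEE Trans. Circuits Syst. I*, vol. 48, 2001.

[12] V. H. Nascimento and A. H. Sayed, "On the learning mechanism of adaptive filters," *IEEE Trans. Signal Process.*, vol. 48, 2000.

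[13] A. H. Sayed and M. Rupp, "Error-energy bounds for adaptive gradient algorithms," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[14] M. Rupp, "Adaptive filters: Stable but divergent," *EURASIP J. Adv. Signal Process.*, art. 104, 2015.

[15] P. Dupuis and H. J. Kushner, "Stochastic approximations via large deviations: Asymptotic properties," *SIAM J. Control Optim.*, vol. 23, 1985.

[16] W. Bryc and A. Dembo, "Large deviations for quadratic functionals of Gaussian processes," *J. Theoret. Probab.*, vol. 10, 1997.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[18] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Ann. Probab.*, vol. 41, 2013.

[19] A. Onatski, "Precise asymptotics for the norm of large random rectangular Toeplitz matrices," arXiv:2509.04349, 2025.

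[20] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005, ch. 9.

[21] N. Dunford and J. T. Schwartz, *Linear Operators, Part II*. Interscience, 1963, sec. XI.6.

[22] S. Yamamoto and H. Kimura, "On structured singular values of reciprocal matrices," *Proc. Amer. Control Conf.*, 1995.

## Appendix A: Derivation of (16)

We use the Hanson–Wright inequality [17]. For a standard Gaussian vector $\xi$ and a real or complex matrix $Q$, the variable $\Delta=\xi^TQ\xi-\operatorname{tr}Q$ satisfies
$$\Pr\{|\Delta|\ge t\}\le4\exp\Big\{-\frac1C\min\Big(\frac{t^2}{\|Q\|_F^2},\frac t{\|Q\|}\Big)\Big\}.\tag{A.1}$$
Consequently, $(\mathbb E|\Delta|^{2k})^{1/2k}\le C(\sqrt k\|Q\|_F+k\|Q\|)$.

Expand $\mathbb E\operatorname{tr}(EE^T)^k$ by the Gaussian pairing formula. Centering removes exactly those pairings that join the two factors of one product. We obtain an upper bound by replacing $a$ by one on the allowed lags, and $r$ by
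$$\tilde r(\tau)=\sum_j|r(\tau+jP)|+\|r\|_1\mathbf 1\{\tau\equiv0\bmod P\}.$$
By diagonal dominance, $\tilde r$ is the autocorrelation of a $P$-periodic Gaussian sequence $\tilde x$. Its covariance over one period has norm at most $2\|r\|_1$.

For $\tilde x$, the sum over $t$ covers a full period. The matrix is therefore Toeplitz, with entries $\kappa(n-m)$, say. All pairing terms are now nonnegative, so all but one of the indices in the trace may be extended to $\mathbb Z$. This gives the bound $\ell\langle\mathbb E|\hat\kappa|^{2k}\rangle$.

Each $\hat\kappa(\omega)$ is a centered quadratic form in one period of $\tilde x$. Its matrix has norm at most $V$ and Frobenius norm $\sqrt{PV}$. The moment bound above proves (16).

We also need a version for short sums. Let $x$ be white, let $2P\le\ell$, and let $E(n,m)=\sum_ta(n,m,t)x_{n-t}x_{m-t}$, with $|a|\le1$ and no restriction on the lags. Put $Y(n,t)=x_{n-t}$. The pairing formula gives
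$$\mathbb E\operatorname{tr}(EE^T)^k\le\mathbb E\operatorname{tr}(YY^T)^{2k}=\mathbb E\operatorname{tr}(Y^TY)^{2k}.$$
After time reversal, (16) applies to $Y^TY-\ell I$, which has $\ell$ summands and fewer than $2P$ lags. Hence
$$\big(\mathbb E\operatorname{tr}(EE^T)^k\big)^{1/2k}\le C\ell^{1/2k}(\ell+kP).\tag{A.2}$$

## Appendix B: Derivation of (17) and (24)

*1) Reduction to short stretches.* Group the samples into consecutive groups of $S$. Then $M\circ G$ is block tridiagonal. Fix an integer $R\ge2$, cut its couplings at every $R$th group boundary, and average over the $R$ offsets. The average differs from $M\circ G$ by $1/R$ times the off-diagonal block part. Therefore
$$\|M\circ G\|/N\le(1+2/R)\max\|H\|,\tag{B.1}$$
where $H$ runs over the restrictions of $M\circ G/N$ to at most $T$ aligned stretches of $\ell=RS$ samples. These have a common distribution, and we consider one of them.

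*2) A fixed direction.* For a real unit vector $q$, we have $Nq^THq=x^TQx$, where
$$Q(i,j)=\sum_{t=0}^{N-1}M(i+t,j+t)q_{i+t}q_{j+t}$$
has order at most $N+\ell$. By (14) applied to $|q|$, we have $|Q(i,j)|\le g(j-i)$ for some window $g=g_u$. Thus $\|Q\|\le\hat g(0)$ and $|\operatorname{tr}Q^j|\le(N+\ell)g^{*j}(0)$.

Since $\log\mathbb Ee^{\pm\lambda x^TQx/2}=\frac12\sum_j(\pm\lambda)^j\operatorname{tr}Q^j/j$, Chernoff's inequality and (12) give, for $y'>1$,
$$\Pr\{|q^THq|\ge(1+\ell/N)y'\}\le2e^{-N\Lambda(y')}.\tag{B.2}$$

*3) Approximation by Toeplitz blocks.* Fix $\eta>0$. We claim that there is a deterministic family of $N^{O(1)}$ real subspaces of bounded dimension with the following property. Outside an event of probability $O(e^{-yK})$, the orthogonal projection $\mathsf P$ onto one of them satisfies
$$\|(I-\mathsf P)(H-I)\|\le\eta.\tag{B.3}$$
The idea of reducing to a few frequencies comes from work on random Toeplitz matrices [18], [19].

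Let $\beta>0$ be small and fixed. If $S\le2/\beta$, the whole space has bounded dimension and the claim is immediate. Otherwise, divide the stretch into a bounded number of intervals of length at most $\beta S$, and define a mask $M'$ as follows.

- If $L>\beta S$, make each interval lie in one block, and put $M'=M$.
- If $L\le\beta S$, put $M'(n,m)=\mathbf 1\{|n-m|\le DL\}$.

For $n$ in the interval starting at $n_0$, define
$$H'(n,m)=\frac{M'(n,m)}N\sum_{i=n_0-N+1}^{n_0}x_ix_{i-(n-m)}.$$

Changing the mask affects two intervals of at most $\beta S$ nonzero lags, to which (16) applies. Moving the end of the sum from $n$ to $n_0$ produces two sums of at most $\beta S$ terms, to which (A.2) applies.

Take $k=\lceil yK\rceil$, so that $\ell^{1/2k}\to1$. Then
$$(\mathbb E\|H-H'\|^{2k})^{1/2k}\le C\sqrt\beta+o(1),$$
with $C$ independent of $\beta$. For small $\beta$, Markov's inequality gives $\|H-H'\|\le\eta/2$ except with probability $e^{-2k}$.

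*4) Few large frequencies.* Each block of $H'-I$, indexed by two intervals, has entries
$$\frac{\chi(\tau)}N\sum_i(x_ix_{i-\tau}-\delta_\tau),\qquad\tau=n-m,$$
where $\chi$ is a deterministic $0/1$ sequence supported on $|\tau|<S$. The block is a submatrix of a circulant of order $2\ell$. The eigenvalues $\varphi_j$ of this circulant are the discrete Fourier transform of the displayed entries.

Suppose $\nu$ eigenvalues exceed $\eta'$ in modulus. Then $|\sum\epsilon_j\varphi_j|\ge\nu\eta'/2$ for some $\nu$ indices and phases $\epsilon_j\in\{\pm1,\pm i\}$.

For each of the at most $(8\ell)^\nu$ choices, this sum is a centered quadratic form. Fourier orthogonality bounds its squared Frobenius norm by $2\ell\nu/N$ and its operator norm by $2\ell\sqrt\nu/N$. By (A.1), the total probability is at most
$$4(8\ell)^\nu\exp\{-\min(\nu\eta'^2,\sqrt\nu\,\eta')K/(CR)\}.$$
This is below $e^{-yK}$ for a sufficiently large fixed $\nu$ and all large $N$.

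Take $\eta'$ to be $\eta/2$ divided by the number of blocks. For each large eigenvalue, restrict its Fourier vector to the row interval of its block. The real and imaginary parts of these vectors span a subspace satisfying (B.3). There are only $N^{O(1)}$ possible subspaces, which proves the claim.

*5) Union bound.* From (B.3),
$$\|H\|\le\max(1,\|\mathsf PH\mathsf P\|)+2\eta.$$
Also $\|\mathsf PH\mathsf P\|\le(1-2\eta)^{-1}\max|q^THq|$, where $q$ runs over an $\eta$-net of the unit sphere of the subspace. All these nets together contain $N^{O(1)}$ vectors.

Given $1<y'<y$, take $R$ large and $\eta$ small. Equations (B.1) and (B.2) bound the probability in (17) by
$$T\big(N^{O(1)}e^{-N\Lambda(y')}+Ce^{-yK}\big).$$
Now (17) follows from (13), $\log N=o(K)$, and the Lipschitz property of $S\Lambda$.

*6) Independent regressors.* In this model, $Nq^THq$ is a sum of $N$ independent quadratic forms with matrix $M\circ qq^T$, and $|\operatorname{tr}(M\circ qq^T)^j|\le1$. Thus (B.2) holds with $\Lambda(y')$ replaced by $\frac12(y'-1-\log y')$. A net of the whole sphere has $e^{O(S)}=e^{o(N)}$ points. Equation (B.1) and the argument of Section IV-B give (24).

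## Appendix C: Derivation of (18) and (19)

We use $\det_2(I+Y)=\det(I+Y)e^{-\operatorname{tr}Y}$. On each ball $\|Y\|_F\le C$, this function is bounded and Lipschitz in Frobenius norm, uniformly in the dimension [20]. Carleman's inequality [21] states that
$$|\det\nolimits_2(I+Y)|\,\|(I+Y)^{-1}\|\le e^{(1+\|Y\|_F^2)/2}.$$

These facts have the following consequence. Let $F(z)$ be an analytic matrix function on a fixed disc about zero, with $F(0)=I$ and $\|F-I\|_F\le C$. Every fixed nondegenerate interval of radii in the disc contains a radius $\rho$ such that
$$|\det\nolimits_2F(z)|\ge1/C',\qquad\|F(z)^{-1}\|\le C'\qquad(|z|=\rho),\tag{C.1}$$
with $C'$ independent of $F$ and its dimension. Indeed, by Montel's theorem, the determinants of a sequence of counterexamples would have a subsequential analytic limit equal to one at zero. That limit has no zero on some circle with radius in the interval, a contradiction.

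*1) Base spectrum.* Choose a fixed $y'>y$ and a window $g=g_u$ with
$$J_g(y')\le\Lambda(y)+\frac{\varepsilon}{2S},\qquad\hat g(0)\ge S/C.$$
Let $f_0=1/(1-\lambda\hat g)$ be the spectrum in (11) for $y'$, and put $a=\lambda\hat g(0)$. Since $\hat g(\omega)\ge\hat g(0)(1-S^2\omega^2/2)$,
$$y'-1=\lambda\langle\hat g^2f_0\rangle\ge\frac aC\int_{-1}^1\frac{d\xi}{1-a+\xi^2/2}.$$
Hence $a\le1-1/C$. Expanding $f_0$ in powers of $\lambda\hat g$, and using the support of $g^{*j}$, we obtain
$$|r_0(\tau)-\delta_\tau|\le\frac CSe^{-|\tau|/(CS)},\qquad\tfrac12\le f_0\le C.\tag{C.2}$$

For a matrix $Y$ on $\mathbb Z$ that is invariant under shifts by $L$, define the $L\times L$ matrix
$$[Y]_p(n,m)=\sum_{m'\equiv m\bmod L}Y(n,m')e^{-p(n-m')}.$$
Equation (19) says that $I+c[\Pi\circ r]_p$ is singular.

Put $f_1=1+t(f_0-1)$, with autocorrelation $r_1$. Restrict $t<1$ to a fixed closed interval on which $1+t(y'-1)>y$. Then (C.2) holds for $f_1$, and $\mathcal H(f_1)\le\mathcal H(f_0)$ by convexity.

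By (C.2), $[\Pi\circ r_0]_0$ has entries $O(1/L)$ and hence bounded Frobenius norm. Applying (C.1) in the variable $t$, we may choose $t$ so that
$$A_0=I+c[\Pi\circ r_1]_0$$
satisfies $\|A_0^{-1}\|\le C$ and $|\det_2A_0|\ge1/C$.

*2) A gain larger than one.* Let $\omega_j=2\pi j/L$, and let $Z$ be the real symmetric circulant with eigenvalues $\frac c2f_1(\omega_j)$. Put $B=[M\circ r_1]_0$. As in (6),
$$A_0+A_0^T=2I-cB+2Z.$$
Define $\Gamma=I-2Z^{1/2}A_0^{-1}Z^{1/2}$. The vector $q=Z^{-1/2}A_0u$ has bounded norm, and
$$\|\Gamma q\|^2-\|q\|^2=2u^T(cB-2I)u=2c\,[1+t(y'-1)-y]\ge1/C.$$
Thus $1+1/C\le\|\Gamma\|\le C$.

*3) Reduction to a bounded number of frequencies.* In the Fourier basis, entry $(l+d,l)$ of $A_0-I$ is
$$c\sum_\tau\pi_\tau(d)r_1(\tau)e^{-i\omega_l\tau},\qquad\pi_\tau(d)=\frac1L\sum_{n=1}^L\Pi(n,n-\tau)e^{-i\omega_dn}.$$
The function $n\mapsto\Pi(n,n-\tau)$ is the indicator of an interval in $\{1,\dots,L\}$. Hence $|\pi_\tau(d)|\le1/(1+|d|)$ for $|d|\le L/2$. By Parseval's identity and (C.2), the $d$th cyclic diagonal has squared Frobenius norm at most $C/(1+|d|)^2$.

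Given $\eta>0$, discard the distant diagonals, and then the sufficiently small entries of the remaining ones. This changes the matrix by at most $\eta$ in operator norm and leaves a bounded number of entries.

Let $\mathcal J$ contain the row and column indices of these entries, all $j$ with $|f_1(\omega_j)-1|>\eta$, and the negatives of all these indices modulo $L$. Its size is bounded because $\|Z-\frac c2I\|_F\le C$. The real projection $\mathsf P$ onto these frequencies satisfies
$$\Gamma=\mathsf P\Gamma\mathsf P+(1-c)(I-\mathsf P)+O(\eta).$$
Since $|1-c|<1$, a small fixed $\eta$ gives $\|\mathsf P\Gamma\mathsf P\|=\chi^2$ with $1+1/C\le\chi\le C$.

*4) Choice of phases.* This step adapts the fact that diagonal perturbations attain the small-gain bound for reciprocal systems [22].

Let $\mathsf R$ be the reversal $n\mapsto L+1-n$. Since $b(L+1-n)=2-b(n)$, we have $A_0^T=\mathsf RA_0\mathsf R$. Also $\mathsf R$ commutes with $Z$ and $\mathsf P$. Hence $\mathsf P\Gamma\mathsf P\mathsf R$ is real symmetric. It has a real eigenvector $v=\mathsf Pv$ with eigenvalue $\pm\chi^2$.

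The Fourier coefficients of $v$ and $\mathsf Rv$ have equal moduli. There is therefore a real circulant $\Theta$ with $\Theta v=\pm\chi^{-1}\mathsf Rv$, whose eigenvalues satisfy $|\theta_j|\le1/\chi$ and vanish outside $\mathcal J$.

Then $\mathsf P\Gamma\Theta v=\chi v$. Multiplying by $\Theta=\Theta\mathsf P$ shows that $\chi$ is an eigenvalue of $\Theta\Gamma$, and hence of $\Gamma\Theta$. For $\operatorname{Re}s>0$, set
$$A_*(s)=A_0+2Z\Theta\big((s+1)I-\Theta\big)^{-1}.$$
Direct multiplication gives
$$Z^{1/2}A_0^{-1}A_*(s)Z^{-1/2}=\big((s+1)I-\Gamma\Theta\big)\big((s+1)I-\Theta\big)^{-1}.$$
Thus $A_*$ is singular at $s=\chi-1$.

*5) Realization by a spectrum.* For small $\alpha>0$, put $\kappa=\alpha/S$ and define the even sequence
$$r_2(\tau)=\kappa\sum_{j\in\mathcal J}f_1(\omega_j)\,\theta_j\,e^{(i\omega_j-\kappa(1-\theta_j))|\tau|}.$$
It is real because $\theta_{-j}=\bar\theta_j$. Let $r=r_1+r_2$ and $f=\hat r$. With constants independent of $\alpha$,
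$$|r_2|\le C\kappa,\qquad\sum|r_2|\le C,\qquad\sum r_2^2\le C\kappa.$$
Summing geometric series, with frequency differences reduced to $[-\pi,\pi]$, gives
$$f(\omega)=f_1(\omega)+\sum_{j\in\mathcal J}f_1(\omega_j)\operatorname{Re}\frac{2\theta_j}{1-\theta_j+i(\omega-\omega_j)/\kappa}+O(\kappa).$$

Terms with $|\omega-\omega_j|>\sqrt\alpha/S$ are $O(\sqrt\alpha)$. At most one other term exists, and for it $f_1(\omega)=f_1(\omega_j)+O(\sqrt\alpha)$ by (C.2). For real $\xi$,
$$1+\operatorname{Re}\frac{2\theta}{1-\theta+i\xi}=\frac{|1+i\xi|^2-|\theta|^2}{|1+i\xi-\theta|^2}\ge\frac{1-|\theta|}{1+|\theta|}.$$
Therefore $1/C\le f\le C$ for small $\alpha$. By Parseval's identity,
$$|\mathcal H(f)-\mathcal H(f_1)|\le C\big\langle|\hat r_2|\,(|f_1-1|+|\hat r_2|)\big\rangle\le C\sqrt\alpha/S.$$
This proves (18) for sufficiently small $\alpha$.

*6) The unstable mode.* Let $s$ range over a compact subset of $\operatorname{Re}s>0$. By (C.2), $[\Pi\circ r_1]_{\kappa s}$ differs from $[\Pi\circ r_1]_0$ by $O(\alpha/L)$ in each entry.

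Replacing $\Pi(n,m)$ by $\mathbf 1\{n\ge m\}$ in $[\Pi\circ r_2]_{\kappa s}$ affects only lags below $S$, so it also changes each entry by $O(\alpha/L)$. The resulting matrix is circulant, with $l$th eigenvalue
$$\sum_{j\in\mathcal J}\frac{\kappa f_1(\omega_j)\theta_j}{1-e^{i(\omega_j-\omega_l)-\kappa(s+1-\theta_j)}}.$$
The term $j=l$, if present, is $f_1(\omega_l)\theta_l/(s+1-\theta_l)+O(\kappa)$. Every other term is $O(\alpha/|j-l|)$, with cyclic distance, and these errors are square summable in $l$. Hence
$$\|I+c[\Pi\circ r]_{\kappa s}-A_*(s)\|_F=O(\alpha).\tag{C.3}$$

The functions $\det_2A_*(s)$ are uniformly bounded on $\operatorname{Re}s>0$ and vanish at $\chi-1\in[1/C,C]$. They are bounded away from zero at a fixed large $s$, since $\|A_*(s)-A_0\|_F\le C/|s+1|$.

Along any sequence of designs with $\alpha\to0$, a subsequence of these functions therefore converges to a nonzero analytic function that vanishes at $\lim(\chi-1)$. By (C.3) and Hurwitz's theorem, $\det_2(I+c[\Pi\circ r]_{\kappa s})$ has zeros approaching that point.

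It follows that one sufficiently small $\alpha$, independent of $D,L$, always gives a zero with $\operatorname{Re}s\ge(\chi-1)/2$. Taking $p=\alpha s/S$ proves (19).

## Appendix D: Derivation of (20)

In groups of $S$ samples, $I+c\,\Pi\circ r$ is block lower triangular and block Toeplitz. Its symbol is
$$F(z)=I+\sum_{k\ge1}F_kz^k,\qquad\|F_k\|_F\le C.$$
By (19), $F(z_0)v=0$ for a unit vector $v$ and $z_0=e^{-pS}$, where $|z_0|\le e^{-\gamma}$.

Apply (C.1) on $|z|<e^{-\gamma/8}$ to choose $\rho\in[e^{-\gamma/2},e^{-\gamma/4}]$. The two-sided block Toeplitz operator $\mathcal T$ with symbol $F(\rho z)$ then has $\|\mathcal T^{-1}\|\le C$ on square-summable sequences.

Define $\xi_k=(z_0/\rho)^{k_0-k}v$ for $k\le k_0$, and $\xi_k=0$ otherwise. Then $\|\xi\|\le C$, and $(\mathcal T\xi)_k=0$ for $k\le k_0$. Extend $E$ by zero, and put
$$\zeta=(\mathcal T+E)^{-1}\mathcal T\xi.$$
If $\|E\|$ is below a sufficiently small constant, then $\|\zeta-\xi\|\le1/2$. In particular, $\|\zeta_{k_0}\|\ge1/2$.

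Let $q=(\rho^{-k}\zeta_k)_{1\le k\le k_0}$. Block rows $1,\dots,k_0$ of $(\mathcal T+E)\zeta=\mathcal T\xi$ read
$$(Aq)_k=-\sum_{j\le0}F_{k-j}\rho^{-j}\zeta_j.$$
The right side has norm at most $C$. Hence $\|Aq\|\le C\sqrt{k_0}$, whereas $\|q\|\ge\rho^{-k_0}/2$. This proves (20).

## Appendix E: Derivation of (25)

An i.i.d. binary sequence with mean $\bar x\in[0,1/2]$ can be generated by thresholding i.i.d. standard Gaussians $\xi_n$. Then $x_n-\bar x=C_{\bar x}\mathbb E[\xi_n\mid x]$, with $C_{\bar x}$ bounded. For $i\ne j$,
$$(x_i-\bar x)(x_j-\bar x)=C_{\bar x}^2\,\mathbb E[\xi_i\xi_j\mid x].$$
By Jensen's inequality, (16) therefore holds for centered binary input when lag zero is excluded.

For the lower bound, apply this to $M\circ G-NI$, with $\bar x=0$, $k=\lfloor\beta K\rfloor$ and $\ell=T=\lfloor e^k\rfloor$. The bound in (16) is $C\sqrt\beta N$. For small fixed $\beta$, Markov's inequality gives $\|M\circ G\|\le N(1+y)/2$ with high probability. The argument of Section IV-B then gives $T_h>T$ with high probability.

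For the upper bound, we bias the input. If $D=0$, put $\zeta=-2$. Otherwise, put
$$\phi=\frac{3\pi}{4(D+1)},\qquad\zeta=(\cos\phi+\sin\phi)e^{i\phi},$$
so that $1-\zeta=\sqrt2\sin\phi\,e^{-iD\phi}$. In both cases,
$$|\zeta|^{D+1}\ge\frac32,\qquad0<a:=\zeta^D(1-\zeta)\le\frac{36}{D+1}.$$

Choose $\bar x>0$ with $\bar x^2=a/(cL)$, which is at most $36/(cS)\le1/4$. With $r(\tau)=\bar x^2$ for $\tau\ne0$, the sequence $q_n=\zeta^{b(n)}$ solves (19) with $\gamma=\log(3/2)$. Thus (20) applies. Take $k_0=\lfloor K\rfloor$.

Under the biased law, split $E$ into its parts quadratic and linear in $x-\bar x$. The quadratic part tends to zero in probability by (16), as in Section IV-C. By Hoeffding's inequality, the entries of the linear part before weighting are uniformly $O(\bar x\sqrt{(\log N)/N})$ with high probability. The weights have row and column sums $O(S)$, so this part has norm $O(\sqrt{(\log N)/K})$. Hence $\mathcal E$ holds with high probability under the biased law.

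The relative entropy of a trial is at most $2N\bar x^2=O(K)$. Under the unbiased law, therefore, $\Pr(\mathcal E)\ge e^{-CK}$. Repeating independent trials as in Section IV-C proves the upper bound in (25).
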